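# How to simplify the error bound of interpretable kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract**: Zhao et al. measure the interpretability of a prediction model by the variance of its deviation from a prior model, and bound the sum of this variance and the expected risk. Their argument, like the standard one for convex classes, needs a variance bound for the excess loss and Bernstein's inequality. In this paper, both are removed. The directional derivative of the empirical objective is studied instead of its value, and a one-line inequality for two vectors bounds its exponential moment. Markov's inequality and a union bound then give the sample error estimate, with a larger covering radius and at least twice the original exponent. The error bound of the equilibrium problem is deduced from it. Three necessary corrections to the printed statements are justified by examples.

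## 1. Introduction

A prediction model is easier to trust when it agrees with what experts already know. Such agreement can cost accuracy, so a learning algorithm has to balance the two. The guarantee for this balance should itself be easy to verify.

Zhao et al. [1] called this balance the equilibrium problem. Their main result, Theorem 10 of [1], bounds the sum of an approximation error and a sample error. Its core is the sample error estimate, Theorem 5\*, which they derive through six lemmas (Lemmas 6 and 8–12).

There are two established methods for estimates of this kind. The first bounds the variance of the excess loss by its mean and then applies Bernstein's inequality. Lee et al. [2] used it for convex classes, and Cucker and Smale [3] gave the version, based on ratio inequalities, that is followed in [1]. The shortest version known to us is that of Mehta [4], who starts from the central condition of van Erven et al. [5] and works directly on a net. The second method uses the optimality of the empirical minimizer to gain a negative quadratic term, the offset. Liang et al. [6] combined the offset with symmetrization and contraction, and Kanade et al. [7] obtained exponential tails from an exponential Efron–Stein inequality.

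The equilibrium problem has one more difficulty: an empirical variance is not a sum of independent terms. In [1] the empirical mean inside it is treated as a constant. The classical remedy is Hoeffding's averaging over pairings [8]. Clémençon et al. [9] studied the minimization of general U-statistics, and Belomestny et al. [10] that of empirical variances.

Is the variance bound needed? Is any concentration theorem needed? Can the empirical mean be treated exactly without spoiling the constants? We show that neither tool is needed and that the constants improve. We borrow the use of empirical optimality from [6, 7] and the pairing from [8]. The simplification is Lemma 1, a relative of the usual inequalities for exp-concave losses [5, 11]. It leads from the derivative to the excess risk pointwise, leaving no quadratic term to control.

Section 2 fixes the framework. Sections 3 and 4 give the estimates and the main theorem, and Section 5 proves the sample error estimate. Section 6 compares the proof and the statements with earlier ones.

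## 2. Learning framework

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times\mathbb R$. Let $f_\rho$ be its regression function and $\sigma_\rho^2=\int(f_\rho(x)-y)^2d\rho$. Given an interpretation function $P$, the expected risk and the interpretation distance of $f$ are

$$\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E^P(f)=\int\big(f-P-\mu^P(f)\big)^2d\rho,$$

where $\mu^P(f)=\int(f-P)\,d\rho$. Formulas (3) and (6) of [1] print an absolute value inside the mean. The signed mean is the one that makes $\mathcal E^P$ a variance, and it is the one used in the error analysis of [1], Sections 4 and 5.

For an independent sample $\mathbf z=(z_1,\dots,z_m)$ from $\rho$, with $z_i=(x_i,y_i)$, write $E_{\mathbf z}$, $\mathrm{Var}_{\mathbf z}$ and $\mathrm{Cov}_{\mathbf z}$ for the mean, variance and covariance under the empirical measure. The true and empirical objectives are

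$$Q(f)=\mathcal E(f)+\mathcal E^P(f),\qquad Q_{\mathbf z}(f)=E_{\mathbf z}(f(x)-y)^2+\mathrm{Var}_{\mathbf z}(f-P).$$

Let $f_*$ and $f_{\mathbf z}$ minimize $Q$ and $Q_{\mathbf z}$ over a compact convex hypothesis space $\mathcal H$. The function $f_*$ is written $f_{\mathcal H}^P$ in [1]. As there, we assume that on a set of full measure all $f\in\mathcal H$ satisfy

$$|f(x)-y|\le M,\qquad |f(x)-P(x)-\mu^P(f)|\le M_P. \tag{1}$$

Samples are taken in this set. The covering number $\mathcal N(\mathcal H,\eta)$ is the least number of sup-norm balls of radius $\eta$ that cover $\mathcal H$.

## 3. Error estimates in the hypothesis space

The total error $Q(f_{\mathbf z})$ is the sum of the sample error $\mathcal E_{\mathcal H}(f_{\mathbf z})=Q(f_{\mathbf z})-Q(f_*)$ and the approximation error $Q(f_*)$.

### 3.1 Sample error

**Theorem 1.** For all $m\ge1$ and $\varepsilon>0$,

$$\mathrm{prob}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\le \mathcal N\Big(\mathcal H,\frac{\varepsilon}{16(M+M_P)}\Big)\exp\Big(-\frac{m\varepsilon}{144(M^2+M_P^2)}\Big). \tag{2}$$

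The proof is in Section 5. Since $16(M+M_P)\le8(3M+2M_P)$ and $M/(3M+2M_P)\le1/3$, Theorem 1 implies

$$\mathrm{prob}\{\mathcal E_{\mathcal H}(f_{\mathbf z})>\varepsilon\}\le \mathcal N\Big(\mathcal H,\frac{\varepsilon}{8(3M+2M_P)}\Big)\exp\Big(-\frac{m\varepsilon}{32(M^2+M_P^2)}\Big(\frac{M}{3M+2M_P}\Big)^2\Big). \tag{3}$$

This is Theorem 5\* of [1], in the form reached at the end of its proof and used for Theorem 10 (see Section 6.2).

### 3.2 Approximation error

Following [1], we allow a weight $\tau\ge0$ in the approximation error:

$$\alpha_\tau=\min_{g\in\mathcal H}\big(\mathcal E(g)+\tau\mathcal E^P(g)\big),\qquad\text{so that }\alpha_1=Q(f_*).$$

Let $\nu$ be a Borel measure on $X$, and let $\mathcal D_{\nu\rho}$ be the norm of the identity map $\mathcal L^2_\nu(X)\to\mathcal L^2_\rho(X)$. The scale of $\nu$ has to be fixed. We call $\nu$ *normalized* if either $\nu(X)\le1$, or some $g\in\mathcal H$ satisfies

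$$\|g-f_\rho\|_\nu\le M,\qquad\|g-P-\mu^P(g)\|_\nu\le M_P. \tag{4}$$

Condition (4) is what [1] uses in its formulas (41) and (42), for a particular $g$ given by a resolvent formula. The form of $g$ does not matter.

**Theorem 2.** If $\nu$ is normalized, then $\alpha_\tau\le\mathcal D_{\nu\rho}^2M^2+\tau\mathcal D_{\nu\rho}^2M_P^2+\sigma_\rho^2$.

**Proof:** For every $g\in\mathcal H$ we have $\mathcal E(g)=\|g-f_\rho\|_\rho^2+\sigma_\rho^2$. Hence

$$\alpha_\tau\le\mathcal D_{\nu\rho}^2\|g-f_\rho\|_\nu^2+\tau\mathcal D_{\nu\rho}^2\|g-P-\mu^P(g)\|_\nu^2+\sigma_\rho^2,$$

which settles the case (4). If $\nu(X)\le1$, the constant function $1$ shows that $\mathcal D_{\nu\rho}\ge1$, and (1) gives $\alpha_\tau\le M^2+\tau M_P^2$. □

## 4. Error bound of the equilibrium problem

In the general setting of [1], a Hilbert space $\mathbb E$ has a compact embedding $J_{\mathbb E}:\mathbb E\to\mathcal C(X)$, and $\mathcal H=\overline{J_{\mathbb E}(B_R)}$, where $B_R$ is the ball of radius $R$. One takes $M=\|J_{\mathbb E}\|R+M_\rho+\|f_\rho\|_\infty$, where $|y-f_\rho(x)|\le M_\rho$ almost everywhere. The bound is expressed through the entropy constants $C_{\mathbb E},\ell_{\mathbb E}>0$ of the embedding, that is, constants for which

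$$\ln\mathcal N(\mathcal H,\eta)\le(RC_{\mathbb E}/\eta)^{1/\ell_{\mathbb E}}\qquad(\eta>0). \tag{5}$$

For $0<\delta<1$, let $\vartheta^*(m,\delta)$ be the positive solution of

$$\frac{m\vartheta}{32}-\Big(\frac{8C_{\mathbb E}}{\|J_{\mathbb E}\|\vartheta}\Big)^{1/\ell_{\mathbb E}}=\ln\frac1\delta. \tag{6}$$

It exists and is unique, because the left side increases continuously from $-\infty$ to $+\infty$.

**Theorem 3** (Theorem 10 of [1]). For all $m\ge1$, with probability at least $1-\delta$,

$$\mathcal E_{\mathcal H}(f_{\mathbf z})\le\varepsilon^*:=(3M+2M_P)^2\Big(1+\frac{M_P^2}{M^2}\Big)\vartheta^*(m,\delta). \tag{7}$$

On the same event, for normalized $\nu$ and all $\tau\ge0$,

$$\alpha_\tau+\mathcal E_{\mathcal H}(f_{\mathbf z})\le\mathcal D_{\nu\rho}^2M^2+\tau\mathcal D_{\nu\rho}^2M_P^2+(3M+2M_P)^2\Big(1+\frac{M_P^2}{M^2}\Big)\vartheta^*(m,\delta)+\sigma_\rho^2. \tag{8}$$

For $\tau=1$ the left side is $\mathcal E(f_{\mathbf z})+\mathcal E^P(f_{\mathbf z})$.

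**Proof:** Put $\varepsilon=\varepsilon^*$ in (3). The exponent equals $-m\vartheta^*/32$, and the covering radius is at least $M\vartheta^*/8\ge R\|J_{\mathbb E}\|\vartheta^*/8$. By (5) and (6), the right side of (3) is at most $\delta$. This proves (7), and adding Theorem 2 proves (8). □

## 5. Proof of the sample error estimate

It remains to prove Theorem 1. We first give the only lemma.

**Lemma 1.** If $a,b$ are Euclidean vectors with $|a|,|b|\le B$, then

$$\exp\frac{\langle a,b-a\rangle}{2B^2}\le1+\frac{|b|^2-|a|^2}{4B^2}.$$

**Proof:** The exponent $t$ satisfies $|t|\le|b-a|/(2B)\le1$. Therefore

$$e^t\le1+t+t^2\le1+\frac{2\langle a,b-a\rangle+|b-a|^2}{4B^2}=1+\frac{|b|^2-|a|^2}{4B^2}.\qquad\square$$

**Proof of Theorem 1.** Write

$$V=M^2+M_P^2,\qquad u_f=f(x)-y,\qquad v_f=f-P-\mu^P(f),$$

and use the subscript $*$ for $f=f_*$. Call $h\in\mathcal H$ *bad* if $Q(h)-Q(f_*)>\varepsilon$. Let $N$ be the covering number in (2). We may assume that $N$ is finite and that a bad function exists. Then $\varepsilon<V$, since $0\le Q\le V$. Fix a cover by $N$ balls. Two functions in the same ball are at distance at most $\varepsilon/(8(M+M_P))$.

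By the Cauchy–Schwarz inequality, $Q(h)-Q(f_*)\le2(M+M_P)\|h-f_*\|_\infty$. So no bad function shares a ball with $f_*$, and $N\ge2$. If $m\varepsilon<12V$, the right side of (2) therefore exceeds $1$. We may thus assume $m\varepsilon\ge12V$. Then $m>12$ and $k:=\lfloor m/2\rfloor\ge m/3$.

*Step 1: the derivative.* Let

$$S(f)=\frac12\frac{d}{dt}Q_{\mathbf z}\big(f+t(f_*-f)\big)\Big|_{t=0}=E_{\mathbf z}[u_f(u_*-u_f)]+\mathrm{Cov}_{\mathbf z}(v_f,v_*-v_f).$$

Since $\mathcal H$ is convex, $S(f_{\mathbf z})\ge0$. For $f,h\in\mathcal H$ in the same ball, Cauchy–Schwarz and (1) give

$$\begin{aligned}S(f)-S(h)&=E_{\mathbf z}[(f-h)(u_*-u_f-u_h)]+\mathrm{Cov}_{\mathbf z}(f-h,\,v_*-v_f-v_h)\\&\le3(M+M_P)\|f-h\|_\infty\le3\varepsilon/8 .\end{aligned}$$

Before sampling, choose one bad function from each ball that contains one. If $f_{\mathbf z}$ is bad, then $S(h)\ge-3\varepsilon/8$ for one of these at most $N$ functions $h$. It therefore suffices to show, for a fixed bad $h$, that

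$$\mathrm{prob}\{S(h)\ge-3\varepsilon/8\}\le e^{-m\varepsilon/(144V)}. \tag{9}$$

*Step 2: one pair of samples.* For independent $z=(x,y)$ and $z'=(x',y')$ with law $\rho$, put

$$F_f(z,z')=\Big(u_f(z),\ \sqrt{\tfrac{m-1}{2m}}\,\big(v_f(x)-v_f(x')\big)\Big)\in\mathbb R^2,\qquad W=\langle F_h,F_*-F_h\rangle .$$

Then $|F_f|^2\le2V$ and $E|F_f|^2=Q(f)-\mathcal E^P(f)/m$, where $0\le\mathcal E^P(f)/m\le V/m\le\varepsilon/12$. As $h$ is bad, $E|F_*|^2-E|F_h|^2\le-11\varepsilon/12$. Lemma 1 with $B^2=2V$ gives

$$Ee^{W/(4V)}\le1-\frac{11\varepsilon}{96V}\le e^{-11\varepsilon/(96V)}. \tag{10}$$

*Step 3: the whole sample.* The identity $\mathrm{Cov}_{\mathbf z}(v,w)=\frac1{2m^2}\sum_{i\ne j}(v(x_i)-v(x_j))(w(x_i)-w(x_j))$ shows that $S(h)$ is the average of $W(z_i,z_j)$ over the $m(m-1)$ pairs $i\ne j$. By symmetry,

$$kS(h)=\frac1{m!}\sum_{\pi}\sum_{i=1}^kW(z_{\pi(2i-1)},z_{\pi(2i)}),$$

where $\pi$ runs over the permutations of $\{1,\dots,m\}$. Each inner sum has $k$ independent terms, so convexity of the exponential gives $Ee^{kS(h)/(4V)}\le(Ee^{W/(4V)})^k$. By Markov's inequality and (10),

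$$\mathrm{prob}\{S(h)\ge-3\varepsilon/8\}\le\exp\Big(\frac{9k\varepsilon}{96V}-\frac{11k\varepsilon}{96V}\Big)=e^{-k\varepsilon/(48V)}\le e^{-m\varepsilon/(144V)}.$$

This is (9). □

## 6. Comparison and discussion

### 6.1 Comparison of the proofs

Section 5 uses no projection inequality at $f_*$, no variance bound, no Bernstein inequality, no ratio inequality and no symmetrization. It does not even use the optimality of $f_*$, and it works for any fixed comparator in $\mathcal H$.

The pairing and the reduction to $m\varepsilon\ge12V$ serve only to handle the empirical mean, which is absent from [2–4]. For a direct comparison with those proofs, drop the interpretation term. The whole argument then reads as follows.

Cover $\mathcal H$ by balls of radius $\varepsilon/(24M)$, and choose a bad $h$ in each ball that has one. If $f_{\mathbf z}$ is bad, then $S(f_{\mathbf z})\ge0$ forces $S(h)\ge-\varepsilon/4$ for some chosen $h$. Lemma 1 and independence give $Ee^{mS(h)/(2M^2)}\le e^{-m\varepsilon/(4M^2)}$. Markov's inequality now yields

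$$\mathrm{prob}\Big\{\mathcal E(f_{\mathbf z})-\min_{\mathcal H}\mathcal E>\varepsilon\Big\}\le\mathcal N\Big(\mathcal H,\frac\varepsilon{24M}\Big)e^{-m\varepsilon/(8M^2)}.$$

This is Theorem C\* of Cucker and Smale [3], with $8$ in place of $288$.

### 6.2 Comparison of the statements

Our estimates differ from the printed ones in three places. In each place the printed version fails.

**Absolute values.** Formula (21) of [1] displays $|\mathcal E^P(f_{\mathbf z})-\mathcal E^P(f_*)|+|\mathcal E(f_{\mathbf z})-\mathcal E(f_*)|$, although its proof and its application concern $\mathcal E_{\mathcal H}(f_{\mathbf z})$. To see that the displayed version is false, let $x,\xi$ be independent uniform signs, and take

$$y=x(1+\xi),\qquad P=0,\qquad \mathcal H=\{tx:0\le t\le1\}.$$

Then $Q(tx)=(t-1)^2+1+t^2$, so $t_*=1/2$. The empirical minimizer $t_{\mathbf z}$ is $(1+E_{\mathbf z}\xi)/(2-(E_{\mathbf z}x)^2)$, truncated to $[0,1]$. Hence $\sqrt m\,(t_{\mathbf z}-1/2)$ has a nondegenerate normal limit. Moreover,

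$$|\mathcal E^P(f_{\mathbf z})-\mathcal E^P(f_*)|=|t_{\mathbf z}^2-1/4|\ge|t_{\mathbf z}-1/2|/2.$$

For $\varepsilon=m^{-2/3}$, the probability of the displayed event therefore tends to $0$. Its claimed lower bound tends to $1$, because the covering number is $O(m^{2/3})$.

**The sign of $\ln(1/\delta)$.** Taking logarithms in formula (34) of [1] gives the sign in our (6), whereas formulas (35)–(38) there carry the opposite sign. With that sign the root tends to $0$ as $\delta\to0$, so (7) would make the sample error vanish almost surely. This fails when $X$ is one point, $\mathcal H=[-1,1]$ and $y$ is a uniform sign, since the sample error is then $(E_{\mathbf z}y)^2$.

The bound on the total error holds with either sign. Indeed, when $\nu(X)\le1$, (1) already gives $\mathcal E(f)+\tau\mathcal E^P(f)\le\mathcal D_{\nu\rho}^2(M^2+\tau M_P^2)$ for every $f\in\mathcal H$. The statistical content of the theorem is thus (7), which is why we prove it separately.

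**The scale of $\nu$.** Let $X$ be one point of $\nu$-mass $c$, let $\mathbb E=\mathbb R$ with its usual norm, and take $R=1$ and $y=2$. Then $\alpha_\tau=1$, $\sigma_\rho=0$, $M=3$ and $\mathcal D_{\nu\rho}^2=1/c$. For large $c$ and $m$, inequality (8) fails. Some normalization of $\nu$, left implicit in [1], is therefore necessary.

## 7. Conclusion

The error bound of the equilibrium problem follows from two observations. The derivative of the empirical objective towards $f_*$ is nonnegative at the empirical minimizer. At a fixed function of large excess risk, Lemma 1 makes it exponentially unlikely that this derivative is even nearly nonnegative. The resulting proof accounts for the empirical mean, improves the constants of [1], and also shortens the proof of the classical bound for convex least squares.
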